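# The Possible Boundaries for Sparse Signal Recovery under Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dependence is known to lower the identification boundary for sparse differences between two high dimensional means. This paper asks which boundaries dependence can produce when the correlation matrix is unrestricted. The answer is the family of curves $r=\beta/g(\beta)$ with $g\ge 1$ nondecreasing, up to the values at jump points, where $\beta$ is the sparsity and $r$ is the signal strength. Thus the gain from dependence never decreases as signals become sparser, and it obeys no other restriction. We also characterize all limits of the optimal marginal false non-discovery rate (mFNR), normalized by the signal proportion. Moreover, the identification boundary is shown to force a lower bound on the misclassification error and on the full recovery boundary for every correlation matrix. For each $g$, circulant matrices attain this bound.

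## 1. Introduction

When two groups of gene expression profiles are compared, the correlation among genes can expose differences that a gene-by-gene analysis misses. Li and Zhong (2014) quantified this effect in the model
$$
X_{ij}\sim \mathrm N(\mu_i,\Sigma_i)\quad\text{independently, for } i=1,2 \text{ and } 1\le j\le n_i, \tag{1.1}
$$
where the goal is to locate the non-zero components of $\delta=\mu_1-\mu_2\in\mathbb R^p$. Put
$$
n=\frac{n_1n_2}{n_1+n_2},\qquad \Sigma=\frac{n_2\Sigma_1+n_1\Sigma_2}{n_1+n_2},\qquad \Omega=(\omega_{jk})=\Sigma^{-1},
$$
and let the variances be one. Suppose that about $p^{1-\beta}$ components of $\delta$ are non-zero, each of size $\sqrt{2r\log p/n}$.

For independent coordinates, almost all signals can be identified above the line $r=\beta$, and all of them above the curve $r=(1+\sqrt{1-\beta})^2$. See Ji and Jin (2012), and Butucea et al. (2018) and Abraham, Castillo and Roquain (2024) for refinements. Li and Zhong showed that no recovery is possible below $r=\beta/\bar\omega$, where $\bar\omega=\limsup_p\max_j\omega_{jj}\ge1$. They proposed a procedure for sparse $\Omega$ with bounded eigenvalues, and left general dependence open.

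Sharp results under dependence have been obtained for particular classes of matrices. Hall and Jin (2010) treated signal detection with decaying correlations. For sparse $\Omega$ with constant diagonal, the identification boundary remains a line through the origin, while the full recovery boundary depends on the off-diagonal entries (Jin, Zhang and Zhang, 2014; Jin and Ke, 2016). Gao and Stoev (2020) found when thresholding has the same exact recovery boundary as under independence. Jeng et al. (2024) gave sufficient conditions for false negative control under arbitrary correlation. For estimation under equicorrelation, Kotekal and Gao (2023) showed that the benefit of correlation depends on the sparsity.

In this paper we ask the inverse question: *which curves are the identification boundary of some sequence of correlation matrices, and what does that curve imply about full recovery?* We know of no earlier result on this question. Its difficulty is that an arbitrary $\Sigma$ need not have a sparse graph or a bounded condition number, so the problem does not split into small pieces.

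We show that the identification boundaries are the curves $\beta/g(\beta)$ with $g\geq 1$ nondecreasing. Such a curve may be flat, decreasing or discontinuous. Given this curve, the lowest possible full recovery boundary is
$$
r=\sup_{\beta\le h<1}\frac{(\sqrt h+\sqrt{h-\beta})^2}{g(h)}. \tag{1.2}
$$
For constant $g=\omega$, the two curves reduce to the expressions $\beta/\omega$ and $(1+\sqrt{1-\beta})^2/\omega$ of Li and Zhong. In general, full recovery at one sparsity is constrained by identification at all sparser levels.

Section 2 gives the lower bounds. Section 3 constructs matrices with a prescribed gain, and Section 4 gives a procedure showing that the bounds are attained. Examples and discussion follow in Sections 5 and 6. The proofs are in the Appendix.

## 2. Lower Bounds under Arbitrary Dependence

The following conditions are assumed throughout.

(C1). The components of $\delta$ are independent. Each equals $\sqrt{2r\log p/n}$ with probability $p^{-\beta}$ and is zero otherwise, where $\beta\in(1/2,1)$ and $r>0$.

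(C2). For each $p$, the matrix $\Sigma$ is known, is positive definite with unit diagonal, and does not depend on $(\beta,r)$.

Procedures are based on the difference of the two sample means. After rescaling, this is the experiment
$$
\mathcal E(\beta,r):\qquad X\mid\theta\sim \mathrm N\Big(\theta,\frac{\Sigma}{2r\log p}\Big),\qquad \theta_j\stackrel{i.i.d.}{\sim}\mathrm{Bernoulli}(p^{-\beta}).
$$
Define
$$
R_j(\beta,r)=p^{\beta}\inf_{\hat\theta_j}\mathrm P(\hat\theta_j\ne\theta_j),\qquad R=\frac1p\sum_jR_j,\qquad H=p^{1-\beta}R .
$$
Here $H$ is the smallest expected number of misclassified coordinates, which is the optimal value of the risk $H(0)$ of Li and Zhong. Each $R_j$ lies in $[0,1]$ and is nonincreasing in $r$. The identification boundary, the full recovery boundary and the gain are
$$
\rho_{\rm id}(\beta)=\inf\{r:R(\beta,r)\to0\},\qquad \rho_{\rm full}(\beta)=\inf\{r:H(\beta,r)\to0\},\qquad \gamma(\beta)=\frac{\beta}{\rho_{\rm id}(\beta)} .
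$$
Marginal thresholding gives $R\to0$ for $r>\beta$ under any dependence, so $\gamma(\beta)\in[1,\infty]$.

The first theorem compares two points of the phase plane.

**Theorem 1.** Let $1/2<\beta<\beta'<1$ and $r'/\beta'>r/\beta$. There are $c>0$ and $p_0$ such that the following holds for all $p\ge p_0$, all $\Sigma$ and all $j$. If a randomized test $\phi$ in $\mathcal E(\beta,r)$ satisfies
$$
\mathrm E(\phi\mid\theta_j=1)\ge p^{-c}\quad\text{and}\quad \mathrm E\,\phi\le p^{-\beta+c},
$$
then $R_j(\beta',r')\le p^{-c}$. The same $c$ and $p_0$ work on a neighborhood of $(\beta,r,\beta',r')$.

If $R_j(\beta,r)\le1-p^{-c}$, the Bayes test has power at least $p^{-c}$ and rejects with probability at most $2p^{-\beta}$. Hence every coordinate obeys the zero-one law
$$
R_j(\beta,r)>1-p^{-c}\quad\text{or}\quad R_j(\beta',r')\le p^{-c}. \tag{2.1}
$$
Averaging over $j$ gives
$$
R(\beta',r')\le R(\beta,r)+p^{-c}. \tag{2.2}
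$$
The next statement is an immediate consequence.

**Corollary 1.** For every sequence of correlation matrices, $\gamma$ is nondecreasing.

To see why the ratio $r/\beta$ appears, degrade an observation from $\mathcal E(t\beta,tr)$, $t>1$, to one from $\mathcal E(\beta,r)$ by adding noise and artificial signals. Averaging a test over these additions and then thresholding raises its rejection probability nearly to the power $t$. This use of hypercontractivity goes back to Ahlswede and Gács (1976). The point here is that the Gaussian noise and the Bernoulli signals have the same exponent $t$.

The second theorem passes from identification to error rates. For $h\ge\beta$, let
$$
\psi(\beta,h)=(\sqrt h+\sqrt{h-\beta})^2 .
$$

**Theorem 2.** Let $1/2<\beta<h<1$ and $r<r_0\psi(\beta,h)/h$. If $R(h,r_0)$ is bounded away from zero along a sequence of values of $p$, then
$$
H(\beta,r)\ge p^{1-h}
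$$
for all large $p$ in that sequence.

Letting $r_0$ increase to $\rho_{\rm id}(h)$ gives the following inequality.

**Corollary 2.** For every sequence of correlation matrices,
$$
\rho_{\rm full}(\beta)\ge\sup_{\beta\le h<1}\frac{\psi(\beta,h)}{\gamma(h)}. \tag{2.3}
$$

Since $\gamma\le\bar\omega$, Theorem 2 recovers, under (C1), the exponent in Li and Zhong's lower bound for $H(0)$. It remains informative when $\bar\omega=\infty$.

Under independence, the explanation is that the $p^{1-h}$ signals most weakened by noise form a copy of the problem at sparsity $h$. Reeves and Gastpar (2013) used a related reduction to the smallest signals. Under arbitrary dependence, one cannot simply shrink some signals, because directions of very small variance would expose the change. We instead move them toward a running posterior mean. The cost of this move is bounded by their entropy, whatever $\Sigma$ is. The change of measure is in the spirit of the sphere-packing argument of Haroutunian (1968).

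## 3. Correlation Matrices with a Prescribed Gain

Let $g:(1/2,1)\to[1,\infty]$ be nondecreasing. Set $g=1$ on $[0,1/2]$ and $g(1)=g(1-)$. Since the matrices will also be used as blocks, we construct them in any dimension $d\le p$ with $\log d\sim\log p$.

Let $N=\lceil\log p\rceil$. For $N/2<i<N$, let $m_i=\lceil p^{1-i/N}\rceil$, take frequencies $\nu_{i1},\dots,\nu_{im_i}\in\{1,\dots,d\}$, and define
$$
\Gamma_i(j,k)=\frac1{m_i}\sum_{l=1}^{m_i}\cos\frac{2\pi\nu_{il}(j-k)}d .
$$
This matrix is circulant and positive semidefinite, with unit diagonal and rank at most $2m_i$.

We use the restricted isometry property of random Fourier matrices (Rudelson and Vershynin, 2008), in the form of Theorem 12.31 of Foucart and Rauhut (2013). Let the frequencies be independent and uniform, let $\Delta\in(0,1)$, and suppose $m_i\ge C\Delta^{-2}s\log^4d$ for a universal constant $C$. Then, with probability at least $1-d^{-\log^3d}$, all principal submatrices of $\Gamma_i-I_d$ of order at most $s$ have spectral norm at most $\Delta$. By a union bound over $s$, we can fix frequencies such that
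$$
\|(\Gamma_i-I_d)_{JJ}\|\le\big(C|J|\log^4d/m_i\big)^{1/2} \tag{3.1}
$$
whenever the right side is less than one.

With $g_i=\min\{g(i/N),N\}$ and $0<b<1$, put
$$
K_b=I_d+\sum_{N/2<i\le bN}(g_i-g_{i-1})\Gamma_i,\qquad K=I_d+\sum_{N/2<i<N}(g_i-g_{i-1})\Gamma_i .
$$
The diagonal entries of $K_b$ equal $w_b=g_{\lfloor bN\rfloor}$. Let $\varsigma$ be the common diagonal entry of $K^{-1}$, and define the correlation matrix
$$
\Sigma(g,d)=K^{-1}/\varsigma .
$$

The matrix $I_d-K^{-1}$ has eigenvalues in $[0,1]$ and rank at most $p^{1/2+o(1)}$. Thus $0\le1-\varsigma\le p^{-1/2+o(1)}$, and all pairwise correlations are at most $p^{-1/2+o(1)}$ in absolute value. The condition number is at most $Nd$.

Each layer $\Gamma_i$ supplies about $m_i$ accurate linear measurements. As in compressed sensing (see Reeves, Xu and Zadik, 2019), these help only when they outnumber the signals. The next lemma shows that the smaller layers do not help.

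**Lemma 3.** Fix $\beta<b<1$ and $r,w>0$ with $rw<\beta$. For $\Sigma(g,d)$, the average of the $d$ risks $R_j(\beta,r)$ tends to one, uniformly over $g$ with $g(b)\le w$.

## 4. A Procedure that Attains the Bounds

Once most signals have been found and subtracted, the remaining errors are sparser than the original signal, and further layers become useful. This suggests iterative thresholding (Blumensath and Davies, 2009) with a transformation that changes at each step.

Fix $h\in[\beta,1]$ and $\eta\in(0,1/6)$. For $b\in[\beta,h]$, let
$$
P_b=K_{b-2\eta}/w_{b-2\eta},\qquad t_b=\sqrt{(b+\eta)/\psi(\beta,b+\eta)} .
$$
The procedure is as follows.

(1). Start with $\hat\theta=0$, and put $b_l=\min(\beta+l\eta/2,h)$ for $l=0,1,\dots$.

(2). At step $l$, with $b=b_l$, replace $\hat\theta$ by the indicator vector of the coordinates at which $\hat\theta+P_b(X-\hat\theta)$ exceeds $t_b$.

(3). Stop after two steps have been made with $b=h$.

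**Lemma 4.** Let $\Sigma=\Sigma(g,d)$, and suppose that
$$
r\,g(b-3\eta)\ge\psi(\beta,b+\eta)\quad\text{for all } b\in[\beta,h]. \tag{4.1}
$$
Then the expected number of errors of the procedure is at most $p^{1-h-\eta/2+o(1)}$, uniformly over such $g$.

Together with Theorem 2, the two lemmas determine the phase diagram of these matrices. Write
$$
\rho_g(\beta,h)=\sup_{\beta\le b\le h}\psi(\beta,b)/g(b).
$$

**Theorem 3.** Let $\Sigma=\Sigma(g,p)$, and let $\beta$ be a continuity point of $g$.

(a) If $r<\beta/g(\beta)$, then $R(\beta,r)\to1$. If $r>\beta/g(\beta)$, then $R(\beta,r)\to0$.

(b) For $h\in(\beta,1]$, the ratio $H(\beta,r)/p^{1-h}$ tends to infinity if $r<\rho_g(\beta,h)$, and to zero if $r>\rho_g(\beta,h)$.

In particular, $\gamma(\beta)=g(\beta)$, the full recovery boundary is (1.2), and equality holds in (2.3).

Corollary 1 and Theorem 3 give the classification. Up to its values on a countable set, a function is an identification boundary if and only if it has the form $\beta/g(\beta)$ with $g\ge1$ nondecreasing.

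Different coordinates may have different gains, so the limit of $R$ can lie strictly between zero and one. All such limits can be described. Call a function $Q:(1/2,1)\times(0,\infty)\to[0,1]$ *admissible* if it is nonincreasing in each argument and $Q(\beta,x)=0$ for $x>1$. Such a function is continuous almost everywhere. A sequence of matrices has *risk surface* $Q$ if $R(\beta,\beta x)\to Q(\beta,x)$ at every continuity point of $Q$.

In terms of the numbers of false and true positives and negatives, let
$$
\mathrm{mFDR}=\frac{\mathrm E(\mathrm{FP})}{\mathrm E(\mathrm{FP}+\mathrm{TP})},\qquad \mathrm{mFNR}=\frac{\mathrm E(\mathrm{FN})}{\mathrm E(\mathrm{FN}+\mathrm{TN})},
$$
with $0/0=0$.

**Theorem 4.** (a) Every sequence of correlation matrices has a subsequence with an admissible risk surface.

(b) Every admissible function is the risk surface of some sequence.

(c) Suppose a sequence has the admissible risk surface $Q$, and $Q$ is continuous at $(\beta,r/\beta)$. Then, for every $\alpha\in(0,1)$,
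$$
p^{\beta}\inf\{\mathrm{mFNR}:\mathrm{mFDR}\le\alpha\}\to Q(\beta,r/\beta).
$$

The limit in (c) does not depend on $\alpha$. At these points, no form of dependence creates a first order trade-off between the two error rates. For circulant matrices all the $R_j$ are equal, so (2.1) shows that $Q$ takes only the values zero and one at its continuity points.

## 5. Examples

Theorem 3 gives the following phase diagrams.

(a). *A flat boundary.* For $g(\beta)=2\beta$, the identification boundary is $r=1/2$ at every sparsity. The full recovery boundary is $(1+\sqrt{1-\beta})^2/2$.

(b). *A decreasing boundary.* For $g(\beta)=\beta/(1-\beta)$, the identification boundary is $r=1-\beta$. Rarer signals are easier to identify.

(c). *A jump.* Let $a\in(1/2,1)$, with $g=1$ on $(1/2,a]$ and $g=\infty$ on $(a,1)$. For $\beta>a$, both boundaries are zero. For $\beta<a$, the identification boundary is $r=\beta$, as under independence, but full recovery begins at $r=\psi(\beta,a)$. As $r$ increases to this value, the exponent of $H$ decreases only to $1-a$. Beyond it, $H\to0$.

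For $\Sigma(g,p)$, every $\omega_{jj}$ equals $\varsigma g_{N-1}$, which tends to $g(1)$. The diagonal of the precision matrix therefore records only the endpoint of the gain function.

## 6. Discussion

The identification boundaries and the risk surfaces are classified completely. For full recovery we have found the lowest boundary compatible with a given identification boundary, but we have not classified all the boundaries above it.

Many of them do occur. Let $1\le g_0\le g$ be nondecreasing. Combine a block $\Sigma(g_0,\lfloor p/\log p\rfloor)$ with a block built from $g$ on the other coordinates. Theorem 3 is proved below for such blocks as well. At common continuity points it gives the identification boundary $\beta/g(\beta)$ and the full recovery boundary $\rho_{g_0}(\beta,1)$. Whether every pair of boundaries has this form is open.

Our results concern a known $\Sigma$ and signals of a common size, and the procedure in Section 4 uses that size when it subtracts signals. The assumption $\beta>1/2$, also made by Li and Zhong, ensures that artificial signals do not collide with real ones.

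## Appendix: Technical Details

Lemmas 3 and 4 and Theorems 1–3 are proved in a slightly wider setting. The dimension is $d\le p$ with $\log d\sim\log p$, and the diagonal entries of $\Sigma$ are at most one. The signal probability and the noise level are still calibrated by $p$, and
$$
R=d^{-1}\sum_jR_j,\qquad H=dp^{-\beta}R.
$$
An event is *negligible* if its probability is eventually smaller than any fixed power of $1/p$.

We write $\mathrm{Ent}$ for entropy and $I(\cdot\,;\cdot)$ for mutual information. By subadditivity and concavity, a random subset of an $m$-element set, with expected size at most $a\le m$, has entropy at most
$$
a\log(em/a). \tag{A.1}
$$

### A.1. Lemmas 1 and 2

Let $(\theta_j',\theta_j)$ be independent pairs of Bernoulli variables with $\theta_j'\le\theta_j$ and means $\epsilon'\le\epsilon\le1/2$. Independently, let $Z=\lambda Z'+\sqrt{1-\lambda^2}Z''$, where $Z'$ and $Z''$ are independent standard normal vectors. Put
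$$
\mathcal Tf=\mathrm E\{f(\theta,Z)\mid\theta',Z'\}.
$$

**Lemma 1.** Let $2\le s<q$. There is $c_0=c_0(s,q)>0$ such that, if $\epsilon'\le c_0\epsilon^{q/s}$ and $\lambda^2(q-1)\le s-1$, then $\|\mathcal Tf\|_q\le\|f\|_s$ for all $f\ge0$.

Proof. By Minkowski's integral inequality, the assertion is preserved under products. For the Gaussian factor it is the theorem of Nelson (1973). It remains to treat one Bernoulli pair. Related biased two-point inequalities are in Oleszkiewicz (2003).

Normalize $\mathrm Ef=1$, so that
$$
f=1+y(\theta-\epsilon),\qquad \mathcal Tf=1+y\frac{1-\epsilon}{1-\epsilon'}(\theta'-\epsilon').
$$
For $u\ge2$, the function $(1+x)^u-1-ux$ lies between positive multiples of $x^2+|x|^u$ on $[-1,\infty)$. Hence
$$
\mathrm E(\mathcal Tf)^q\le1+C\epsilon'(y^2+|y|^q),\qquad \mathrm Ef^s\ge1+c\epsilon(y^2+|y|^s).
$$
The second bound gives $(\mathrm Ef^s)^{q/s}\ge1+c\epsilon y^2+(c\epsilon)^{q/s}|y|^q$. This dominates the first bound when $c_0$ is small. ∎

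**Lemma 2.** Let $A\subset S$ be random subsets of $\{1,\dots,d\}$, and let $W$ and $\ell$ be random variables. Form $T$ by keeping each element of $A$ with probability $1/2$, independently of everything else. Suppose that $M\to\infty$, that $\mathrm{Ent}(S\mid W)=o(M)$, and that $\mathrm P(|S|\le\ell\le|A|+M)\to1$. Then there is a set $\hat S=\hat S(W,T,\ell)$ of size at most $\ell$ such that, with probability tending to one,
$$
|A\setminus\hat S|\le2M\quad\text{and}\quad|\hat S\setminus A|\le3M .
$$

Proof. Let $\mathcal C(W)$ consist of the values of $S$ whose conditional probability given $W$ is at least $2^{-M}$. It has at most $2^M$ members. By Markov's inequality, it contains $S$ with probability tending to one.

Let $\hat S$ be the first member of $\mathcal C(W)$ that contains $T$ and has size at most $\ell$, or the empty set if there is none. With probability tending to one, $S$ is eligible.

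A set that misses more than $2M$ elements of $A$ contains $T$ with probability at most $2^{-2M}$. Thus, with probability at least $1-2^{-M}$, no such member is eligible. This proves the first inequality. The second follows from $|\hat S|\le|A|+M$. ∎

### A.2. Proof of Lemma 3

Put $\epsilon=p^{-\beta}$ and $\sigma^{-2}=2r\varsigma\log p$. Given $\theta$, take independent observations
$$
X'\sim\mathrm N(\theta,\sigma^2K_b^{-1}),\qquad W\sim\mathrm N\big(\sigma^{-1}(K-K_b)^{1/2}\theta,\,I_d\big).
$$
Given $\theta$, the vector $K^{-1}\{K_bX'+\sigma(K-K_b)^{1/2}W\}$ has the law of $X$. It therefore suffices to bound the risk based on $(X',W)$.

The matrix $K-K_b$ has rank at most $2N\lceil p^{1-b}\rceil$ and norm at most $Nd$. By conditional independence and the Gaussian maximum entropy bound,
$$
I(\theta;W\mid X')\le I(\theta;W)\le\tfrac12\log\det\{I_d+\sigma^{-2}(K-K_b)\}\le p^{1-b+o(1)}=o(d\epsilon).
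$$

Let $u_j=\mathrm P(\theta_j=1\mid X',W,\theta_1,\dots,\theta_{j-1})$, and define $v_j$ in the same way without $W$. The Kullback–Leibler divergence between Bernoulli laws with means $u$ and $v$ is at least $(\sqrt u-\sqrt v)^2$. The chain rule and the Cauchy–Schwarz inequality then give
$$
\sum_j\mathrm E|u_j-v_j|\le\{4d\epsilon\,I(\theta;W\mid X')\}^{1/2}=o(d\epsilon).
$$
Consequently,
$$
H\ge\sum_j\mathrm E\min(u_j,1-u_j)\ge\sum_j\mathrm E\min(v_j,1-v_j)-o(d\epsilon).
$$

Each term of the last sum is at least the Bayes error for $\theta_j$ given $X'$ and all the other components of $\theta$. That problem has the sufficient statistic $\mathrm N(\theta_j,\sigma^2/w_b)$, whose variance is at least $1/(2rw\log p)$. At this variance the Bayes threshold tends to $(\beta+rw)/(2rw)>1$, so the error is $\{1-o(1)\}\epsilon$. ∎

### A.3. Proof of Lemma 4

Fix one of the finitely many levels $b$. Put $s=p^{1-b+\eta}$ and $\psi=\psi(\beta,b+\eta)$. The matrix $P_b$ is a convex combination of $I_d$ and matrices $\Gamma_i$ with $m_i\ge p^{1-b+2\eta}$. By (3.1),
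$$
\|(P_b-I_d)_{JJ}\|\le p^{-\eta/2+o(1)}\quad\text{for } |J|\le2s. \tag{A.2}
$$
The vector being thresholded equals
$$
\theta+\zeta+(P_b-I_d)(\theta-\hat\theta),\qquad\text{where } \zeta=P_b(X-\theta).
$$

*The noise term.* The vector $\zeta$ is Gaussian and independent of $\theta$. Since $K\succeq K_{b-2\eta}$, condition (4.1) gives
$$
\mathrm{Cov}(\zeta)\preceq\{1+o(1)\}P_b/(2\psi\log p).
$$
Let $a_j=t_b-1/\log p$ if $\theta_j=0$, and $a_j=t_b-1+1/\log p$ if $\theta_j=1$. Call $j$ *bad* if $a_j\zeta_j\ge a_j^2$, and let $B_b$ be the number of bad coordinates.

If all members of $J$ are bad, then $a_J^{T}\zeta_J\ge\|a_J\|^2$. For $|J|\le s$, (A.2) bounds the probability of this event, given $\theta$, by $p^{-\{1-o(1)\}\psi\|a_J\|^2}$. Note that
$$
\psi t_b^2=\beta+\psi(1-t_b)^2=b+\eta .
$$
Averaging over $\theta$ shows that all members of $J$ are bad with probability at most $p^{-\{b+\eta-o(1)\}|J|}$. Therefore, with $m=\lceil p^{1-b+\eta/4}\rceil$,
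$$
\mathrm EB_b\le p^{1-b-\eta+o(1)},\qquad \mathrm P(B_b\ge m)\le\big(e\,p^{1-b-\eta+o(1)}/m\big)^m\le2^{-m}. \tag{A.3}
$$

*The remaining term.* Suppose that $\hat\theta$ has $D\le s$ errors. By (A.2), the restriction of $(P_b-I_d)(\theta-\hat\theta)$ to any set of at most $s$ coordinates has squared norm at most $p^{-\eta+o(1)}D$. Hence at most $p^{-\eta+o(1)}D$ of its entries exceed $1/\log p$ in absolute value. Every other coordinate that is not bad is classified correctly. The new number of errors is thus at most
$$
B_b+p^{-\eta+o(1)}D. \tag{A.4}
$$
This bound is deterministic, so it applies although $\hat\theta$ depends on $X$.

*Iteration.* Outside a negligible event, the initial number of errors is at most $p^{1-\beta+\eta}$. By (A.3), (A.4) and induction, outside a negligible event the number of errors after step $l$ is at most
$$
p^{1-b_l+\eta/2}\le p^{1-b_{l+1}+\eta}.
$$
In particular, it is at most $p^{1-h+\eta/2}$ before the last step. Taking expectations in (A.4) at the last step proves the lemma. ∎

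### A.4. Proof of Theorem 1

Put $\epsilon=p^{-\beta}$, $\epsilon'=p^{-\beta'}$, $\lambda^2=\beta/\beta'$ and $r^\circ=r'-r/\lambda^2>0$. Choose $t\in(1,\lambda^{-2})$ with $t\beta+r^\circ/4>\beta'$. Next choose $s\ge2$ so large that $q=ts$ satisfies $\lambda^2(q-1)<s-1$. Finally, choose $a>0$ with
$$
aq<t\beta+r^\circ/4-\beta',\qquad a<\beta+\beta'-1,\qquad 2a<\beta'-\beta . \tag{A.5}
$$

*Construction of a test.* Let $X$ come from $\mathcal E(\beta',r')$, with signal $\theta'$. We split it by adding and subtracting noise, as in Rasines and Young (2023). Let $\tilde Z$ be an independent copy of its noise vector, and define $u>0$ by $1+u^2=\lambda^2r'/r$. Then
$$
X'=X+u\tilde Z\quad\text{and}\quad X^\circ=X-\tilde Z/u
$$
have independent noise vectors, with strengths $r/\lambda^2$ and $r^\circ$. Write $X'=\theta'+\sigma\lambda\Sigma^{1/2}Z'$, where $\sigma^{-2}=2r\log p$.

Draw an independent Bernoulli vector $\theta''$ such that the entries of $\theta=\theta'\vee\theta''$ have mean $\epsilon$. With $Z$ and $Z''$ as in Lemma 1, put
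$$
f=\phi(\theta+\sigma\Sigma^{1/2}Z),\qquad \hat f=\mathrm E\big\{\phi\big(X'+\theta''+\sigma\sqrt{1-\lambda^2}\,\Sigma^{1/2}Z''\big)\mid X'\big\}.
$$
Declare $\theta_j'=1$ if $\hat f\ge2p^{-a}$ and $X_j^\circ>1/2$.

The two arguments of $\phi$ agree unless the supports of $\theta'$ and $\theta''$ meet. Thus, outside a negligible event,
$$
|\hat f-\mathcal Tf|\le\epsilon\sum_i\theta_i'\le2p^{1-\beta-\beta'}\le p^{-a}. \tag{A.6}
$$
The exceptional event is also negligible conditionally on $\theta_j'=1$.

*False positives.* Since $\beta'>t\beta$, Lemma 1 applies for large $p$. As $0\le f\le1$,
$$
\mathrm P(\mathcal Tf\ge p^{-a})\le p^{aq}(\mathrm Ef)^t\le p^{aq-t(\beta-c)}.
$$
The noise in $X_j^\circ$ is independent of $(\theta',X')$ and exceeds $1/2$ with probability at most $p^{-r^\circ/4}$. Up to a negligible term, a false positive therefore has probability at most $p^{aq-t(\beta-c)-r^\circ/4}$.

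*False negatives.* Let $\mathrm P_1$ and $\mathrm E_1$ denote conditioning on $\theta_j'=1$. Under $\mathrm P_1$, the pair $(\theta,Z)$ has its conditional law given $\theta_j=1$. Hence $\mathrm E_1f\ge p^{-c}$. Put $F=\mathrm E_1(f\mid Z')$.

The correlation $\varrho$ between $\theta_i$ and $\theta_i'$ satisfies $\varrho^2\le\epsilon'/\epsilon$. Conditioning on $\theta'$ maps a product of $m$ standardized components of $\theta$ to $\varrho^m$ times the corresponding product for $\theta'$. Expanding in these orthonormal products, for fixed $Z'$, gives
$$
\mathrm E_1(\mathcal Tf-F)^2\le\epsilon'/\epsilon .
$$

Let $v=(1-\lambda^2)/(1+\lambda^2)$. The reverse hypercontractive inequality of Borell (1982), with exponents $v$ and $-v$, states that for $\bar f\ge0$,
$$
\mathrm E\big[\mathrm E\{\bar f(Z)\mid Z'\}^{-v}\big]\le1/\mathrm E\bar f^{\,v}.
$$
Taking $\bar f=\mathrm E_1(f\mid Z)\in[0,1]$ gives $\mathrm E_1F^{-v}\le p^c$. By Markov's inequality,
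$$
\mathrm P_1(\mathcal Tf<3p^{-a})\le\mathrm P_1(F<4p^{-a})+\mathrm P_1(|\mathcal Tf-F|>p^{-a})\le4p^{c-av}+p^{2a-\beta'+\beta}.
$$
Also $\mathrm P_1(X_j^\circ\le1/2)\le p^{-r^\circ/4}$.

Combining these bounds with (A.6), we obtain, up to a negligible term,
$$
R_j(\beta',r')\le p^{\beta'+aq-t(\beta-c)-r^\circ/4}+4p^{c-av}+p^{2a-\beta'+\beta}+p^{-r^\circ/4}.
$$
By (A.5), all four exponents are below $-2c$ when $c$ is small. No constant depends on $\Sigma$ or $j$. All constraints linking the constants to $(\beta,r,\beta',r')$ are strict, so the same choices work on a neighborhood. ∎

### A.5. Proof of Theorem 2

*Step 1: reduction to coordinates that are all hard.* Put $\epsilon=p^{-h}$, and define $h_p$ by $p^{-h_p}=2\epsilon$. We claim that in $\mathcal E(h_p,r_0)$,
$$
\mathrm{Ent}(\theta\mid X)\ge2c_1d\epsilon \tag{A.7}
$$
for some $c_1>0$ and all large $p$ in the sequence.

Otherwise, along a subsequence, there is $M=o(d\epsilon)$ with $\mathrm{Ent}(\theta\mid X)+\sqrt{d\epsilon}=o(M)$. Apply Lemma 2 with $A=S$ equal to the support of $\theta$, with $W=X$, and with $\ell=2d\epsilon+M/2$. The law of $(S\setminus T,T)$ is within total variation distance $2d\epsilon^2=o(1)$ of the law of two independent Bernoulli($\epsilon$) subsets.

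Given an observation $\tilde X$ from $\mathcal E(h,r_0)$, draw such a subset $T$ independently and report $\hat S(\tilde X+1_T,T,\ell)\setminus T$. This set has size $O(d\epsilon)$, and it makes at most $5M$ errors with probability tending to one. Hence $R(h,r_0)\to0$ along the subsequence, a contradiction. This proves (A.7).

Now choose $J$ to maximize $\mathrm{Ent}(\theta_J\mid X,\theta_{J^c})-c_1\epsilon|J|$. The maximum is at least $c_1d\epsilon$, and $\mathrm{Ent}(\theta_J)=O(|J|\epsilon\log p)$. Thus $|J|\ge c_2d/\log p$. Comparing $J$ with $J\setminus\{j\}$ and using the chain rule gives
$$
\mathrm{Ent}(\theta_j\mid X,\theta_{J^c})\ge c_1\epsilon\quad\text{for every } j\in J.
$$
By Fano's inequality, the Bayes error for $\theta_j$ given $(X,\theta_{J^c})$ is at least a constant multiple of $\epsilon/\log p$.

Revealing $\theta_{J^c}$ leaves an experiment of the same form on $J$. Its matrix is a Schur complement of $\Sigma$, so its diagonal entries are at most one. This reduction can only decrease $H(\beta,r)$. Renaming $|J|$ as $d$, we may assume that
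$$
R_j(h_p,r_0)\ge c_3/\log p\quad\text{for every } j. \tag{A.8}
$$

*Step 2: a set of signals that cannot be found.* Since $r<r_0(1+\sqrt{1-\beta/h})^2$, we can choose $b\in(\beta,h)$, $r_1>0$ and $\kappa>1$ with
$$
r_1/b<r_0/h,\qquad(\kappa-1)^2b<b-\beta,\qquad\kappa^2r_1>r. \tag{A.9}
$$
Put $k=dp^{-b}$ and $M=k\log^2p$. For large $p$ we have $k\ge p^{1-h}$. We suppose that $H(\beta,r)\le k$ along a subsequence and derive a contradiction.

Let $G$ be a Bernoulli($p^{-b}$) subset, and let $V=\sqrt{2r_1\log p}\,\Sigma^{-1/2}$. With $B$ an independent standard Brownian motion, put
$$
Y_t=tV1_G+B_t,\qquad0\le t\le1 .
$$
The endpoint $Y_1$ is sufficient for $G$ and is equivalent to $\mathcal E(b,r_1)$.

If a set $\mathcal L$ of size at most $3M$ is computed from $Y$ and independent randomness, then
$$
\mathrm E|G\cap\mathcal L|=o(k). \tag{A.10}
$$
To see this, take $c$ from Theorem 1 for the points $(b,r_1)$ and $(h,r_0)$. The same $c$ serves for $(h_p,r_0)$ when $p$ is large. All but $o(d)$ indices satisfy $\mathrm P(j\in\mathcal L)\le p^{-b+c}$. For these indices, Theorem 1 and (A.8) force $\mathrm P(j\in\mathcal L\mid j\in G)<p^{-c}$. Summing over $j$ proves (A.10).

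*Step 3: a change of noise.* Let $m_t=\mathrm E(V1_G\mid Y_u,\,u\le t)$, and put
$$
\xi_t=(\kappa-1)(m_t-V1_G),\qquad\xi=\int_0^1\xi_t\,dt,\qquad Z=B_1+\xi .
$$
Then
$$
\kappa V1_G+Z=Y_1+(\kappa-1)\int_0^1m_t\,dt, \tag{A.11}
$$
which is a function of $Y$ alone.

The identity of Duncan (1970) states that $I(G;Y)=\frac12\mathrm E\int_0^1\|V1_G-m_t\|^2dt$. This quantity is at most $\mathrm{Ent}(G)=\{b+o(1)\}k\log p$.

Given $G$, the drift $\xi_t$ is bounded and adapted to $B$. By Girsanov's theorem, the Kullback–Leibler divergence of the conditional law of $Z$ from $\mathrm N(0,I_d)$ is at most $\frac12\mathrm E(\int_0^1\|\xi_t\|^2dt\mid G)$; see Lehec (2013, Proposition 1). The average of this divergence bounds $I(G;Z)$. Therefore
$$
I(G;Z)\le(\kappa-1)^2\{b+o(1)\}k\log p,\qquad\mathrm E\|\xi\|^2=O(k\log p). \tag{A.12}
$$

*Step 4: embedding in the denser experiment.* Let $A$ be a Bernoulli subset, independent of $(G,B)$, such that $S=G\cup A$ is a Bernoulli($p^{-\beta}$) subset. Put $W=\kappa V1_S+Z$.

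Define $\eta>0$ by $1+\eta=\kappa^2r_1/r$. With $\tilde Z$ an independent standard normal vector, let
$$
U=\kappa V1_S+B_1+\sqrt\eta\,\tilde Z=W-\xi+\sqrt\eta\,\tilde Z .
$$
Observing $U$ is equivalent to $\mathcal E(\beta,r)$. Applying (A.1) to the error set of the Bayes rule gives $\mathrm{Ent}(S\mid U)=O(k\log p)$. Moreover,
$$
I(S;U\mid W)\le I(S,W,\xi\,;\,\sqrt\eta\,\tilde Z-\xi)\le\mathrm E\|\xi\|^2/(2\eta).
$$
It follows that
$$
\mathrm{Ent}(S\mid W)\le\mathrm{Ent}(S\mid U)+I(S;U\mid W)=O(k\log p)=o(M).
$$
Apply Lemma 2 with $\ell=|A|+M$, and let $T$ and $\hat S$ be as in that lemma.

*Step 5: the missed signals reveal $G$.* The sets $G$ and $A$ meet with probability at most $p^{1-b-\beta}\to0$. When they are disjoint, $W$ equals
$$
W'=\kappa V1_A+(\kappa V1_G+Z).
$$
By (A.11), $W'$ is a function of $(A,Y)$. Define
$$
\mathcal L=\hat S(W',T,\ell)\setminus A,\qquad\mathcal D=S\setminus\hat S(W,T,\ell),
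$$
replacing either set by the empty set if its size exceeds $3M$.

The pair $(A,T)$ is independent of $(G,Y)$, so (A.10) applies to $\mathcal L$. By Lemma 2, with probability tending to one, no replacement occurs and $G\setminus\mathcal D=G\cap\mathcal L$. Since $\mathrm E|G|^2=O(k^2)$, we obtain $\mathrm E|G\setminus\mathcal D|=o(k)$.

Encode $G\cap\mathcal D$ by its positions within $\mathcal D$, and encode $G\setminus\mathcal D$ directly. By (A.1),
$$
\mathrm{Ent}(G\mid\mathcal D)\le k\log(3eM/k)+o(k\log p)=o(k\log p). \tag{A.13}
$$

On the other hand, $\mathcal D$ is a function of $(S,T,Z,|A|)$, and $Z$ is independent of $(S,T)$ given $G$. Therefore
$$
\mathrm{Ent}(G\mid\mathcal D)\ge\mathrm{Ent}(G\mid S,T)-I(G;Z)-\log(d+1).
$$
The coordinates of $(G,S,T)$ are independent, with
$$
\mathrm P(j\in G\setminus T)\sim p^{-b},\qquad \mathrm P(j\in S\setminus T)\sim p^{-\beta}/2 .
$$
Hence $\mathrm{Ent}(G\mid S,T)\ge\{b-\beta-o(1)\}k\log p$. Together with (A.12), this gives
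$$
\mathrm{Ent}(G\mid\mathcal D)\ge\{b-\beta-(\kappa-1)^2b-o(1)\}\,k\log p .
$$
The constant is positive by (A.9), which contradicts (A.13). ∎

### A.6. Proof of Theorem 3

If $rg(\beta)<\beta$, continuity gives $b>\beta$ with $rg(b)<\beta$. Lemma 3 then gives $R\to1$.

Next let $h\in[\beta,1]$ and $\rho_g(\beta,h)<r_1<r$. By continuity of $g$ at $\beta$, for small $\eta$ we have
$$
r_1g(b-3\eta)\ge\psi\{\beta,\max(b-3\eta,\beta)\}\quad\text{for all } b\in[\beta,h].
$$
The function $\psi(\beta,\cdot)$ is positive and uniformly continuous on $[\beta,2]$. Hence (4.1) holds for small $\eta$, and Lemma 4 gives $H\le p^{1-h-\eta/2+o(1)}$. This proves the upper bound in (b). Taking $h=\beta$ completes (a).

Finally, let $h>\beta$ and $r<\rho_g(\beta,h)$. By monotonicity of $g$ and its continuity at $\beta$, there is a continuity point $b\in(\beta,h)$ with $r<\psi(\beta,b)/g(b)$. Choose $r_0<b/g(b)$ with $r<r_0\psi(\beta,b)/b$. By (a), $R(b,r_0)\to1$. Theorem 2 gives $H(\beta,r)\ge p^{1-b}$, which completes (b). ∎

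### A.7. Proof of Theorem 4

(a) Choose a subsequence along which $R(b,by)$ has a limit $Q_0(b,y)$ at every rational point. Define
$$
Q(\beta,x)=\sup\{Q_0(b,y):b>\beta,\ y>x,\ b\text{ and }y\text{ rational}\}.
$$
This function is admissible, because $Q_0(b,y)=0$ for $y>1$. By (2.2), for all $b<\beta$ and $y<x$,
$$
Q(\beta,x)\le\liminf R(\beta,\beta x)\le\limsup R(\beta,\beta x)\le Q(b,y).
$$
This gives convergence at continuity points.

(b) For $u\in(0,1)$, define $1/g_u(\beta)=\sup\{x:Q(\beta,x)>u\}$, with $\sup\emptyset=0$. Each $g_u$ is nondecreasing and at least one. Divide the coordinates into $L=\lfloor\log p\rfloor$ blocks whose sizes $d_l$ differ by at most one. Give block $l$ the matrix $\Sigma(g_u,d_l)$ with $u=l/(L+1)$. The blocks are independent, so their risks $H$ add.

Let $Q$ be continuous at $(\beta,x)$ with value $u_0$. Put $r=\beta x$, and fix $a>0$.

There are $b>\beta$ and $y>x$ with $Q(b,y)>u_0-a$. For all $u\le u_0-a$, we then have $rg_u(b)\le\beta x/y<\beta$. By Lemma 3, the normalized risks of these blocks tend to one uniformly.

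There are also $b<\beta$ and $y<x$ with $Q(b,y)<u_0+a$. For all $u\ge u_0+a$, we then have $rg_u(b)\ge\beta x/y>\beta$. By Lemma 4, with $h=\beta$ and one fixed small $\eta$, the normalized risks of these blocks tend to zero uniformly.

Letting $a\to0$ gives $R(\beta,r)\to u_0$.

(c) Take $\beta''<\beta<\beta'$ and $r''/\beta''<r/\beta<r'/\beta'$. Let $c$ serve in Theorem 1 for both consecutive pairs of points.

A procedure with $\mathrm{mFDR}\le\alpha$ makes at most $p^{1-\beta}/(1-\alpha)$ rejections on average. Thus all but $o(p)$ coordinates are rejected with probability at most $p^{-\beta+c}$. By Theorem 1, a signal at such a coordinate is missed with probability at least $R_j(\beta',r')-p^{-c}$. Hence
$$
p^\beta\,\mathrm{mFNR}\ge R(\beta',r')-o(1).
$$

Conversely, use the Bayes test at the coordinates with $R_j(\beta,r)\le p^{-c}$, and reject no others. This procedure has $\mathrm{mFDR}\to0$ and $\mathrm E(\mathrm{FN}+\mathrm{TN})\sim p$. By (2.1), every omitted coordinate has $R_j(\beta'',r'')>1-p^{-c}$. Hence
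$$
p^\beta\,\mathrm{mFNR}\le R(\beta'',r'')+o(1).
$$
Let $(\beta',r'/\beta')$ and $(\beta'',r''/\beta'')$ tend to $(\beta,r/\beta)$ through continuity points of $Q$. ∎

## Reference

Abraham, K., Castillo, I. and Roquain, E. (2024). Sharp multiple testing boundary for sparse sequences. *The Annals of Statistics*, **52**, 1564-1591.

Ahlswede, R. and Gács, P. (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *The Annals of Probability*, **4**, 925-939.

Blumensath, T. and Davies, M. (2009). Iterative hard thresholding for compressed sensing. *Applied and Computational Harmonic Analysis*, **27**, 265-274.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, **180**, 225-234.

Butucea, C., Ndaoud, M., Stepanova, N. and Tsybakov, A. (2018). Variable selection with Hamming loss. *The Annals of Statistics*, **46**, 1837-1875.

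Duncan, T. (1970). On the calculation of mutual information. *SIAM Journal on Applied Mathematics*, **19**, 215-220.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing*. Birkhäuser.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. *Bernoulli*, **26**, 2605-2638.

Hall, P. and Jin, J. (2010). Innovated higher criticism for detecting sparse signals in correlated noise. *The Annals of Statistics*, **38**, 1686-1732.

Haroutunian, E. (1968). Bounds for the exponent of the probability of error for a semicontinuous memoryless channel. *Problemy Peredachi Informatsii*, **4**(4), 37-48.

Jeng, X. J., Hu, Y., Sun, Q. and Li, Y. (2024). Weak signal inclusion under dependence and applications in genome-wide association study. *The Annals of Applied Statistics*, **18**, 841-857.

Ji, P. and Jin, J. (2012). UPS delivers optimal phase diagram in high-dimensional variable selection. *The Annals of Statistics*, **40**, 73-103.

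Jin, J. and Ke, Z. T. (2016). Rare and weak effects in large-scale inference: methods and phase diagrams. *Statistica Sinica*, **26**, 1-34.

Jin, J., Zhang, C.-H. and Zhang, Q. (2014). Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, **15**, 2723-2772.

Kotekal, S. and Gao, C. (2023). Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **49**, 885-899.

Li, J. and Zhong, P.-S. (2014). A rate optimal procedure for sparse signal recovery under dependence. arXiv:1410.2839.

Nelson, E. (1973). The free Markoff field. *Journal of Functional Analysis*, **12**, 211-227.

Oleszkiewicz, K. (2003). On a nonsymmetric version of the Khinchine–Kahane inequality. In *Stochastic Inequalities and Applications*, 157-168. Birkhäuser.

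Rasines, D. G. and Young, G. A. (2023). Splitting strategies for post-selection inference. *Biometrika*, **110**, 597-614.

Reeves, G. and Gastpar, M. (2013). Approximate sparsity pattern recovery: information-theoretic lower bounds. *IEEE Transactions on Information Theory*, **59**, 3451-3465.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, **61**, 1025-1045.
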